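# The approximability of weighted H-partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a fixed graph. We study two problems on complete graphs with non-negative edge weights. The first asks for a maximum weight partition of the vertices into copies of $H$. The second asks for a maximum weight *subpacking*, that is, a collection of vertex disjoint graphs, each isomorphic to a subgraph of $H$.

Our main result holds for every $H$ of average degree at least $\epsilon^{-C}$, where $C$ is an absolute constant. Given a graph that can be partitioned into copies of $H$, it is NP-hard to find a subpacking with more than a $\frac12+\epsilon$ fraction of the number of edges in such a partition. For every fixed $H$, LP rounding achieves the ratio $\frac12$ for subpackings and $.432$ for partitions. Hence, unless P = NP, the best ratio for subpackings tends to exactly $\frac12$ as the average degree of $H$ grows, whatever the shape of $H$. We also show that partitions can be strictly harder: for infinitely many $H$, the ratio $.4999$ is NP-hard to exceed.

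*Keywords:* Graph partitioning, Graph packing, Graph factor, Hardness of approximation

## 1. Introduction

Fix a graph $H$ with $h$ vertices and $e_H\ge1$ edges, and let $G$ be a complete graph on $n$ vertices with non-negative edge weights. When $n=hk$, the **$H$-Partition** problem is to find $k$ vertex disjoint copies of $H$ of largest total weight. The **$H$-Subpacking** problem is to find vertex disjoint graphs of largest total weight, each isomorphic to a subgraph of $H$, with no limit on their number. We identify an unweighted graph with the corresponding $\{0,1\}$-edge-weighted complete graph. An *$H$-factor* of an unweighted graph is a set of disjoint copies of $H$ that covers all its vertices.

Bar-Noy, Peleg, Rabanca and Vigan [4] studied $H$-Partition for the 2-path and the triangle. They observed that these are set packing problems in which the weight of a set is determined by its pairs. General set packing allows only ratios of order $1/h$. We ask what the pairwise structure is worth for an arbitrary $H$. The answer is that a constant ratio is always possible, and that one barrier, $\frac12$, applies to every $H$ of large average degree.

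### 1.1. Related work

Kirkpatrick and Hell [14] show that deciding the existence of an $H$-factor is NP-complete whenever $H$ has a component with at least three vertices. Kann [13] shows that maximizing the number of disjoint copies is APX-hard for such $H$. Guruswami and Lee [12] prove a nearly linear inapproximability factor for 2-connected $H$. These results count whole copies, whereas in our problems a partial copy earns the weight of its edges.

For the 2-path, the ratio $7/12$ of [4] was improved to $10/17$ by Zhao and Xiao [20]. The weighted 3-set packing algorithm of Wang, Yu and Yu [19] gives $2/3-\epsilon$ for both the 2-path and the triangle. For large $h$, weighted set packing gives about $4/h$ [21]. Feo and Khellaf [11] and Levinger et al. [16] obtain ratios of order $1/h$ when $H$ is a clique. Babenko and Gusakov [3] study $H$-Subpacking for stars.

Constant ratios are implicit in work on auctions. Abraham et al. [1] achieve $\frac12$ for graph valuations, with a rounding in the style of Kleinberg and Tardos [15]. Feige et al. [9] achieve $\frac13$ for maxima of graph valuations, a class that covers $H$-Partition. The constant $(1-e^{-2})/2$ appears in contention resolution for matchings [7].

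Our reductions start from Feige's construction for maximum coverage [8], used for all budgets at once as in [10]. Planting copies of $H$ on a hypergraph with few short cycles is an idea used in [12], and random lifts are studied in [2]. Lemma 8 adapts correlation rounding [5, 17], whose use on graphs of large degree I know from [6].

### 1.2. Contribution

We first record what LP rounding gives. The method is that of [1, 15], and for very small $H$ the special algorithms above are better.

**Theorem 1.** *For every fixed $H$ there are deterministic polynomial time algorithms with ratio $\frac12$ for $H$-Subpacking and ratio $(1-e^{-2})/2>.432$ for $H$-Partition.*

The main result, proved in Section 4, is a matching lower bound for subpackings. It assumes nothing about $H$ except its average degree. Thus it covers cliques, unbalanced bicliques, hypercubes and graphs of large girth alike.

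**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $0<\epsilon<\frac12$, a graph $H$ of average degree at least $\epsilon^{-C}$, and an integer $g\ge 2$. Given an unweighted graph $G$ on $hk$ vertices, it is NP-hard to distinguish the following cases.*

1. *$G$ has an $H$-factor.*
2. *Every subgraph of $G$ whose components have at most $g$ vertices has at most $(\frac12+\epsilon)ke_H$ edges.*

The hardness therefore persists even if the algorithm may use pieces of any shape and any constant size.

**Corollary.** *If $H$ has a subgraph of average degree $d>2^C$, then for both problems it is NP-hard to exceed the ratio $\frac12+d^{-1/C}$, even with weights in $\{0,1\}$. Unless P = NP, the best polynomial time ratio for $H$-Subpacking thus lies between $\frac12$ and $\frac12+d^{-1/C}$.*

Some density assumption is necessary, since long paths admit ratios close to $\frac45$ (see [20]). In Section 5 we show that the ratio $\frac12$ of Theorem 1 cannot be extended to partitions.

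**Theorem 3.** *For infinitely many graphs $H$ it is NP-hard to distinguish, for an unweighted graph $G$ on $hk$ vertices, whether $G$ has an $H$-factor or every $H$-partition has weight at most $.4999\,ke_H$.*

We do not determine the best ratio for $H$-Partition that holds for all $H$. Theorems 1 and 3 place it between $.432$ and $.4999$, unless P = NP.

## 2. Preliminaries

We call the vertices of $H$ *positions*. The following is Azuma's inequality, with the elements of the random sets revealed one at a time.

**Lemma 1.** *Choose independent uniformly random subsets, of prescribed sizes, from ground sets of total size $n_0$. If exchanging one chosen element for another changes $Z$ by at most 1, then $\Pr[Z>\mathbb EZ+\lambda]\le e^{-\lambda^2/2n_0}$.*

**Lemma 2.** *If $0\le q_b\le q\le1$ for all $b$ and $t=\sum_bq_b$, then $\prod_b(1-q_b)\ge e^{-t}-q/2$.*

**Proof.** Replace the factors $e^{-q_b}$ by $1-q_b$ one at a time. Step $b$ loses at most $\frac12q_b^2e^{-(t-q_b)}\le\frac q2q_be^{1-t}$, and $te^{1-t}\le1$. ∎

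For $0<\theta\le1$ let $\Phi(\theta)=1-\theta+\theta\ln\theta$. Writing $x=t-\ln(1/\theta)$, we have
$$1-e^{-t}-\theta t=\Phi(\theta)-\theta(e^{-x}-1+x)\le\Phi(\theta).\tag{1}$$
We also use
$$2\int_0^1\Phi(\theta)\,d\theta=\tfrac12,\qquad p^2=2\int_0^1(p-\theta)^+d\theta\quad(0\le p\le1).\tag{2}$$

A *Label Cover* instance is a bipartite graph on $L\cup R$ with left degrees $D$ and right degrees $\Delta$, together with label sets $A,B$ and a map $\pi_{uv}:A\to B$ for each edge. Labels $a$ on $u\in L$ and $b$ on $v\in R$ *satisfy* the edge $uv$ if $\pi_{uv}(a)=b$.

The PCP theorem and parallel repetition [18] give the following (see [8, Section 2]). For every $0<\eta<\frac12$ it is NP-hard to distinguish *yes-instances*, in which some labeling satisfies all edges, from *no-instances*, in which no labeling satisfies more than an $\eta^3$ fraction. Here $D,\Delta,|A|,|B|$ depend only on $\eta$ and are at most $\eta^{-O(1)}$.

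For $\mathcal F\subseteq L\times A$, let $q_{v,b}$ be the fraction of the neighbors $u$ of $v$ for which some $(u,a)\in\mathcal F$ has $\pi_{uv}(a)=b$. Put
$$t_v=\sum_bq_{v,b},\qquad q_v=\max_bq_{v,b}.$$
Let $\mathbb E_v$ denote the average over $R$. Since $|R|\Delta=|L|D$, we have $\mathbb E_vt_v\le|\mathcal F|/|L|$.

**Lemma 3.** *In a no-instance, $|\mathcal F|\le|L|/\eta$ implies $\mathbb E_vq_v\le2\eta$.*

**Proof.** Give each $v$ a label attaining $q_v$. Give each $u$ a random label from its list $\{a:(u,a)\in\mathcal F\}$, if the list is nonempty. At most an $\eta$ fraction of the lists are longer than $\eta^{-2}$. The expected fraction of satisfied edges is therefore at least $\eta^2(\mathbb E_vq_v-\eta)$, and it is at most $\eta^3$. ∎

## 3. Algorithms for general weights

**Proof of Theorem 1.** Introduce a variable $x_F\ge0$ for each subgraph $F$ of $G$ that is isomorphic to a subgraph of $H$. Maximize $\sum_Fx_Fw(F)$ subject to $\sum_{F\ni v}x_F\le1$ for every vertex $v$. For $H$-Partition, use only full copies of $H$ and require equality, so that $\sum_Fx_F=k$. Both programs are relaxations of polynomial size.

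Let $x$ be optimal, and for $U\subseteq V(G)$ put $W(U)=\sum_Fx_Fw(F[U])$. The graphs that contain an end of a given edge have total $x$-value at most 2. Hence
$$\sum_Fx_F\bigl(W(U)-W(U\setminus V(F))\bigr)\le2W(U).\tag{3}$$
Both algorithms start with $U=V(G)$. In each round they choose some $F$, output $F[U]$, and remove $V(F)$ from $U$.

For $H$-Subpacking, continue while $W(U)>0$. By (3) and the definition of $W$, some $F$ that meets $U$ satisfies
$$w(F[U])\ge\tfrac12\bigl(W(U)-W(U\setminus V(F))\bigr).$$
Choose it. The output has weight at least $\frac12W(V(G))$.

For $H$-Partition we may assume $k\ge2$. Run $k$ rounds and put $\gamma_j=\frac12(1-(1-2/k)^j)$. With $j$ rounds left, choose $F$ maximizing $w(F[U])+\gamma_{j-1}W(U\setminus V(F))$. Averaging with weights $x_F/k$ and using (3), this maximum is at least
$$\bigl(\tfrac1k+(1-\tfrac2k)\gamma_{j-1}\bigr)W(U)=\gamma_jW(U).$$
The $k$ partial copies therefore weigh at least $\gamma_kW(V(G))$, and $\gamma_k\ge(1-e^{-2})/2$. Complete them with the unused vertices. ∎

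For cliques, the ratio $\frac12$ is also attainable by partitions on the inputs in case 1 of Theorem 2.

**Proposition.** *For fixed $h$, given an unweighted graph on $hk$ vertices that has a $K_h$-factor, one can find in polynomial time a $K_h$-partition of weight at least $\frac12k\binom h2$.*

**Proof.** Start with $k$ empty parts of capacity $h$. While the set $U$ of unplaced vertices is nonempty, it contains a clique of size $\lceil|U|/k\rceil$, and some part has at least that much room. Find such a clique and place it there. The $r$-th vertex from the end receives at least $\lceil r/k\rceil-1$ neighbors, so the degrees sum to at least $k\binom h2$. ∎

## 4. Hardness for every graph of large average degree

In this section we prove Theorem 2, with $\eta=\epsilon/22$. We build a set system, lift it, and plant copies of $H$ on the lift. A solution must then essentially assign each vertex to a single planted copy. We show that every such assignment loses about half of the edges.

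### 4.1. The set system

**Lemma 4.** *There are integers $\kappa,f\le\eta^{-O(1)}$ for which the following is NP-hard. Given a family $\mathcal S$ of $\kappa$-element subsets of a set $\Omega$, with each element in at most $f$ sets, distinguish:*

- *(Yes) Some subfamily partitions $\Omega$.*
- *(No) For every $x\in[0,1]^{\mathcal S}$, with $t=\kappa\sum_Sx_S/|\Omega|$,*
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\Bigl(1-\prod_{S\ni\omega}(1-x_S)\Bigr)\le1-e^{-t}+2\eta.$$

**Proof.** Take a Label Cover instance and a set $Y$ of size $\Delta\lceil2|B|^2/\eta^2\rceil$. For each $b\in B$, split $Y$ at random into equal parts $Y_{b,1},\dots,Y_{b,\Delta}$.

Fix sets $T_b\subseteq[\Delta]$ for $b\in B$. By Lemma 1, the parts $Y_{b,\ell}$ with $\ell\in T_b$ cover at most a
$$1-\prod_b(1-|T_b|/\Delta)+\eta$$
fraction of $Y$, except with probability $e^{-\Delta|B|}$. There are $2^{\Delta|B|}$ choices of the sets $T_b$, so some splitting works for all of them. Fix one.

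Let $\ell(u,v)\in[\Delta]$ number the neighbors $u$ of $v$. Put $\Omega=R\times Y$, and for $(u,a)\in L\times A$ put
$$S_{u,a}=\bigcup_{v\sim u}\{v\}\times Y_{\pi_{uv}(a),\,\ell(u,v)}.$$
Then $\kappa=D|Y|/\Delta$ and $|\Omega|=\kappa|L|$, and we may take $f=|A||B|$. A labeling that satisfies all edges gives a partition of $\Omega$.

In a no-instance, consider a family $\mathcal F$ of $t|L|$ sets. If $t\le1/\eta$, then by Lemma 2, Lemma 3 and convexity it covers at most a fraction
$$\mathbb E_v\bigl(1-e^{-t_v}+q_v/2+\eta\bigr)\le1-e^{-t}+2\eta$$
of $\Omega$. For larger $t$ this bound is trivial. For fractional $x$, include each $S$ independently with probability $x_S$ and use the concavity of $1-e^{-t}$. ∎

### 4.2. The construction

Color the sets with $Q=\kappa f$ colors so that intersecting sets have different colors, and let $\chi(S)$ be the color of $S$. List the elements of $S$ as $S(1),\dots,S(\kappa)$. Let $N$ be a large constant. For each color $\chi$ and position $i\in[h]$ we use a permutation $\sigma_{\chi,i}$ of $[\kappa]\times[N]$, chosen below.

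The vertex set of $G$ is $[h]\times\Omega\times[N]$, so $k=|\Omega|N$. For each $S\in\mathcal S$ and $\tau\in[\kappa]\times[N]$ we *plant* a copy $(S,\tau)$ of $H$. Its vertex at position $i$ is
$$(i,S(r),\nu),\qquad\text{where }(r,\nu)=\sigma_{\chi(S),i}(\tau).$$
The edges of $G$ are those of the planted copies. The copies that belong to $S$ partition $[h]\times S\times[N]$. Hence a Yes system gives an $H$-factor.

We need two properties of the permutations. For the first, define a bipartite *template* graph by joining $(\chi,\tau)$ to $(i,\nu)$ when $\nu$ is the second coordinate of $\sigma_{\chi,i}(\tau)$. A node of the template is *bad* if it lies within distance $2g$ of a cycle of length at most $2g$.

For the second, consider a map $\zeta$ from the pairs $(\chi,\tau)$ to $[2^s]$. A *test* consists of a set $J\subseteq[2^s]$, a set $\Xi$ of colors, and an index $r_\chi\in[\kappa]$ for each $\chi\in\Xi$. Put
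$$T_\chi=\{\tau:\zeta(\chi,\tau)\in J\},\qquad x_\chi=|T_\chi|/(\kappa N).$$
Position $i$ is *biased for $\zeta$* if, for some test,
$$\bigl|\{\nu:(r_\chi,\nu)\in\sigma_{\chi,i}(T_\chi)\text{ for some }\chi\in\Xi\}\bigr|>\Bigl(1-\prod_{\chi\in\Xi}(1-x_\chi)+\eta\Bigr)N.$$

Let $K=\lceil4Q^2\kappa^2/\eta^2\rceil$. It is essential that $K\le\eta^{-O(1)}$ does not depend on $H$.

**Lemma 5.** *For $N$ large enough in terms of $\eta,h,g$, there are permutations such that*

*(a) at most $\eta N/f$ nodes of the template are bad;*

*(b) for all $1\le s\le h$ and all $\zeta$, fewer than $Ks$ positions are biased for $\zeta$.*

**Proof.** Choose the permutations independently and uniformly, and let $N\to\infty$.

The template has $O(N^{2\ell})$ potential cycles of length $2\ell$, each present with probability $O(N^{-2\ell})$. Its degrees are $h$ and $Q\kappa$. The expected number of bad nodes is therefore $O(1)$, and (a) holds with probability tending to 1.

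Fix $s$, $\zeta$ and $i$. By Lemma 1, a given test shows a bias with probability at most $e^{-\eta^2N/2Q\kappa}$. The number of tests does not depend on $N$. So for large $N$, position $i$ is biased with probability at most $e^{-\eta^2N/4Q\kappa}$. These events are independent for different $i$. Summing over all $\zeta$ and all sets of $Ks$ positions, (b) fails for $s$ with probability at most
$$2^{sQ\kappa N}\,2^h\,e^{-Ks\eta^2N/4Q\kappa}\le2^h(2/e)^{sQ\kappa N},$$
which tends to 0. ∎

These permutations do not depend on the input and can be found by exhaustive search. The reduction is thus deterministic and polynomial. For the rest of the section we assume that the set system is a No system.

### 4.3. From subgraphs to assignments

An *assignment* sends each vertex of $G$ to at most one planted copy containing it. Let $X_i(c)=1$ if the vertex of the copy $c$ at position $i$ is assigned to $c$, and let $X_i(c)=0$ otherwise.

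Give each planted copy measure $1/k$. Inner products, norms and conditional expectations refer to this finite measure. In particular $\|X_i\|\le1$.

**Lemma 6.** *For every subgraph $F$ of $G$ whose components have at most $g$ vertices, some assignment satisfies*
$$|E(F)|/k\le\sum_{ij\in E(H)}\langle X_i,X_j\rangle+h+\eta e_H.$$

**Proof.** Map the incidence graph of planted copies and vertices to the template by
$$(S,\tau)\mapsto(\chi(S),\tau),\qquad(i,\omega,\nu)\mapsto(i,\nu).$$
This map preserves adjacency. It is injective on each neighborhood, because the vertices of a copy have distinct positions and the copies through a vertex have distinct colors. A cycle of length at most $2g$ therefore maps to a non-backtracking closed walk, which contains a cycle. Hence every copy on such a cycle has a bad image.

By Lemma 5(a), at most $|\mathcal S|\eta N/f\le\eta k$ copies have a bad image. Delete their edges from $F$, losing at most $\eta ke_H$ edges. Attribute each remaining edge to one planted copy that has it as an edge.

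Take a component of what remains. Join each of its vertices to the copies to which the edges at that vertex are attributed. The resulting bipartite graph is connected. Any cycle in it would have length at most $2g$, so it is a tree. Root it at a vertex of $G$, and assign every other vertex to its parent copy.

An edge attributed to $c$ now has both ends assigned to $c$, unless it joins a child of $c$ to the parent of $c$. Each vertex is the child in at most one such edge. So there are at most $hk$ exceptions in total. ∎

### 4.4. Bounding an assignment

The next lemma says that $s$ bits of information about each copy help to predict only $O(s)$ positions.

**Lemma 7.** *Let $\mathcal Z$ be a partition of the planted copies into at most $2^s$ classes, where $1\le s\le h$. There are numbers $\delta_i\ge0$ with $\sum_i\delta_i\le Ks$ such that, for every assignment and every $i$,*
$$\bigl\|\mathbb E[X_i\mid\mathcal Z]\bigr\|^2\le\tfrac12+6\eta+2\delta_i.$$

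**Proof.** The sets containing an element $\omega$ have distinct colors. The classes of their copies therefore define a map $\zeta_\omega$, which we extend arbitrarily to the other colors. Let $\delta_i$ be the fraction of elements $\omega$ for which $i$ is biased for $\zeta_\omega$. Lemma 5(b) gives $\sum_i\delta_i\le Ks$.

Let $\mathcal F$ be a union of classes, of measure $t$. Let $x_S$ be the fraction of the copies of $S$ that lie in $\mathcal F$, so that $t=\kappa\sum_Sx_S/|\Omega|$. If $i$ is not biased for $\zeta_\omega$, then $\mathcal F$ covers at most
$$\Bigl(1-\prod_{S\ni\omega}(1-x_S)+\eta\Bigr)N$$
of the vertices $(i,\omega,\nu)$. Each vertex is assigned at most once, so Lemma 4 gives
$$\int_{\mathcal F}X_i\le1-e^{-t}+3\eta+\delta_i.$$
Put $P=\mathbb E[X_i\mid\mathcal Z]$ and take $\mathcal F=\{P>\theta\}$. By (1),
$$\int(P-\theta)^+=\int_{\mathcal F}X_i-\theta t\le\Phi(\theta)+3\eta+\delta_i.$$
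Integrate over $\theta$ and apply (2). ∎

We now reveal a small random set of the variables $X_i$. This makes the two ends of a typical edge almost uncorrelated. Revealing them in order of degree lets us handle arbitrary degree sequences.

**Lemma 8.** *If the average degree $d$ of $H$ is at least $2K^2/\eta^2$, then every assignment satisfies*
$$\sum_{ij\in E(H)}\langle X_i,X_j\rangle\le(\tfrac12+20\eta)e_H.$$

**Proof.** Number the positions so that their degrees satisfy $d_1\ge\dots\ge d_h$. Let $T$ contain each position independently with probability $\rho=\eta/K$. Let $\mathcal Z_i$ classify the copies by the values of the $X_a$ with $a\in T$ and $a<i$. For $a<i$ put
$$c_{ai}=\langle X_a,\;X_i-\mathbb E[X_i\mid\mathcal Z_a]\rangle.$$
Then
$$\langle X_a,X_i\rangle=\langle\mathbb E[X_a\mid\mathcal Z_a],\mathbb E[X_i\mid\mathcal Z_a]\rangle+c_{ai}.$$
Refining a partition cannot decrease the norm of a conditional expectation. Hence, writing each edge as $ai$ with $a<i$,
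$$\sum_{ai\in E(H)}\langle X_a,X_i\rangle\le\frac12\sum_id_i\bigl\|\mathbb E[X_i\mid\mathcal Z_i]\bigr\|^2+\sum_{ai\in E(H)}|c_{ai}|.\tag{4}$$
We bound the expectation of the right side over $T$. Note that $\sqrt{he_H}=e_H\sqrt{2/d}\le e_H\eta/K$.

*The second sum.* If $a\in T$, then $X_a$ is $\mathcal Z_{a+1}$-measurable. Since $\|X_a\|\le1$,
$$|c_{ai}|\le\bigl\|\mathbb E[X_i\mid\mathcal Z_{a+1}]-\mathbb E[X_i\mid\mathcal Z_a]\bigr\|.$$
For fixed $i$ these differences are orthogonal, so $\sum_{a\in T,\,a<i}c_{ai}^2\le\|X_i\|^2\le1$. The value $c_{ai}$ is independent of the event $a\in T$. Thus $\sum_{a<i}\mathbb E_Tc_{ai}^2\le1/\rho$. By Cauchy–Schwarz, the second sum has expectation at most
$$\sqrt{he_H/\rho}\le e_H\sqrt{\eta/K}\le\eta e_H.$$

*The first sum.* For each $j\ge0$ with $2^j\le h$, consider the positions $i$ with $2^j\le i<2^{j+1}$. Apply Lemma 7 to the partition given by the $X_a$ with $a\in T$ and $a<2^{j+1}$. This partition refines each of the corresponding $\mathcal Z_i$, and we may take $s$ with $\mathbb E_Ts\le1+\rho2^{j+1}$. The first term of (4) therefore has expectation at most
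$$(\tfrac12+6\eta)e_H+K\sum_jd_{2^j}(1+\rho2^{j+1}).$$
We have $d_{2^j}\le\min(h,2e_H/2^j)\le\sqrt{2he_H/2^j}$, so
$$\sum_jd_{2^j}\le5\sqrt{he_H}\le5e_H\eta/K.$$
Since the degrees are non-increasing, $\sum_j2^{j+1}d_{2^j}\le4\sum_id_i=8e_H$. The first term thus has expectation at most $(\frac12+19\eta)e_H$. ∎

**Proof of Theorem 2.** Choose $C$ so that $\epsilon^{-C}\ge2K^2/\eta^2$ for all $\epsilon<\frac12$. This is possible because $K\le\eta^{-O(1)}$. A Yes system gives case 1. For a No system, Lemmas 6 and 8, together with $h=2e_H/d\le\eta e_H$, bound the number of edges in case 2 by $(\frac12+22\eta)ke_H$. ∎

**Proof of the Corollary.** Apply Theorem 2 to the subgraph $H_0$ of average degree $d$, with $g=h$. Add $(h-|V(H_0)|)k$ isolated vertices. In case 1 both problems have a solution of weight at least $ke_{H_0}$. In case 2 every solution of either problem weighs at most $(\frac12+d^{-1/C})ke_{H_0}$. ∎

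## 5. Partitions are harder than subpackings

In this section we prove Theorem 3. To approach the ratio $\frac12$, a partition would have to combine pieces of several planted copies in one part. We choose $H$ so that a piece is useful only at its original positions. We then show that pieces in the same part compete for these positions.

### 5.1. The construction

Take a Label Cover instance with $\eta=10^{-6}$, and set
$$f=|A||B|,\qquad\rho=\eta/f,\qquad J=f^3/\eta^2,\qquad N=\lceil2J^2/\eta\rceil.$$
Replace each left vertex by $N$ twins indexed by $\mathbb Z_N$. This preserves yes-instances and no-instances. From now on $L$ and $\Delta\ge N$ refer to the new instance, and $k=|L|$.

Write $u+y$ for the twin of $u$ whose index is shifted by $y$. Number the neighbors of $u$ as $v_1(u),\dots,v_D(u)$, in the same way for twins. Number the neighbors of $v$ by $\ell(u,v)\in\mathbb Z_\Delta$.

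For a large integer $M$, the positions and the vertices of $G$ are
$$P=[D]\times\mathbb Z_\Delta^B\times\mathbb Z_N^A\times[M],\qquad V=R\times\mathbb Z_\Delta\times\mathbb Z_\Delta^B\times\mathbb Z_N^A\times[M].$$
Thus $h=|P|$ and $|V|=hk$. For each $c=(u,a)\in L\times A$, plant a copy of $H$ through the injection
$$\varphi_c(j,z,y,s)=\bigl(v,\ \ell(u+y(a),v)+z(\pi_{uv}(a)),\ z,\ y,\ s\bigr),\qquad v=v_j(u).$$
Again the edges of $G$ are those of the planted copies. Each vertex lies in at most $f$ of them. In a yes-instance, take a satisfying labeling that is constant on twins. The corresponding $k$ copies form an $H$-factor.

Two distinct maps $\varphi_{(u,a)}$ and $\varphi_{(u',a')}$ agree on at most $h/N$ positions. To see this, fix $j$ with $v_j(u)=v_j(u')=v$. If $a$ and $a'$ project to different labels at $v$, the maps agree for a $1/\Delta$ fraction of the $z$. Otherwise agreement requires $u+y(a)=u'+y(a')$, which holds for at most a $1/N$ fraction of the $y$.

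It remains to choose $H$. Let $\xi=\eta\rho/(4J)$.

**Lemma 9.** *For every large enough $M$ there is a graph $H$ on $P$ such that, for all $Y\subseteq P$:*

*(a) the number of edges inside $Y$ is within $\xi h^2$ of $\rho|Y|^2/2$;*

*(b) every injection $Y\to P$ maps at most $\rho^2|Y|^2/2+\xi h^2$ edges to edges without fixing both ends.*

**Proof.** Include each edge independently with probability $\rho$. In (b), at most $h/2$ pairs have their ends swapped. Each other pair is counted with probability at most $\rho^2$. Changing one edge changes either count by at most 2. By Azuma's inequality, each condition fails with probability $e^{-\Omega(\xi^2h^2)}$. There are only $h^{O(h)}$ conditions. ∎

### 5.2. The analysis

Consider a no-instance and an $H$-partition, given by injections $\psi_1,\dots,\psi_k:P\to V$ with disjoint images.

**Lemma 10.** *There is a collection of pairs $o=(\beta,c)$, with sets $Y_o\subseteq P$, such that $\psi_\beta=\varphi_c$ on $Y_o$ and the sets with the same $\beta$ are disjoint. Moreover, with $p_o=|Y_o|/h$ and $\Sigma=\frac1k\sum_op_o^2$, the partition has weight at most $ke_H(\Sigma+4\eta)/(1-\eta)$.*

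**Proof.** Fix $\beta$, and let $U_c$ be the set of positions that $\psi_\beta$ maps into the image of $\varphi_c$. Then $\sum_c|U_c|\le fh$. An edge of $H$ earns weight only if it lies in some $U_c$ and $\varphi_c^{-1}\psi_\beta$ maps it to an edge of $H$.

Call $c$ *large* if $|U_c|\ge fh/J$. There are at most $J$ large copies. The others earn at most $f^2h^2/(2J)=\eta\rho h^2/2$ in total.

For a large $c$, let $U_c^\circ$ be the set where $\psi_\beta=\varphi_c$. By Lemma 9, the large copies earn at most
$$\frac\rho2\sum_c|U_c^\circ|^2+\frac{\rho^2fh^2}2+2J\xi h^2=\frac\rho2\sum_c|U_c^\circ|^2+\eta\rho h^2.$$
Obtain $Y_{(\beta,c)}$ from $U_c^\circ$ by deleting the positions shared with another such set. Each set loses at most $Jh/N$ positions, so the sum of squares drops by at most $2J^2h^2/N\le\eta h^2$.

Part $\beta$ therefore weighs at most $\frac{\rho h^2}2\bigl(\sum_cp_{(\beta,c)}^2+4\eta\bigr)$. Finally, $e_H\ge(1-\eta)\rho h^2/2$ by Lemma 9(a). ∎

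**Lemma 11.** $\Sigma\le\frac12-2\cdot10^{-4}+52\eta$.

**Proof.** By (2), $\Sigma=2\int_0^1I(\theta)\,d\theta$, where $I(\theta)=\frac1k\sum_o(p_o-\theta)^+$. Since $\sum_op_o\le k$, we always have $I(\theta)\le1$. Fix $\theta>\eta$, and let $\mathcal O$ be the set of pairs with $p_o>\theta$. Write $|\mathcal O|=tk$, so that $t\le1/\eta$.

*A matching problem.* Fix $y$ and $s$, and choose $z$ uniformly. There are $kD$ *slots* $(\beta,j)$ and $kD$ *cells*, namely the elements of $R\times\mathbb Z_\Delta$. Each $o=(\beta,(u,a))\in\mathcal O$ and each $j\in[D]$ give a *request* from the slot $(\beta,j)$. Its *key* is
$$(v,b,u')=\bigl(v_j(u),\ \pi_{uv}(a),\ u+y(a)\bigr),$$
and it lands on the cell $(v,\ell(u',v)+z(b))$.

The requests with $(j,z,y,s)\in Y_o$ form a matching between slots and cells. Its size divided by $kD$, averaged over $z,y,s$, equals $I(\theta)+\theta t$. We bound its expected size for each fixed $y,s$.

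Define $q_{v,b},t_v,q_v$ for the family of all pairs $(u+y(a),a)$ arising from $\mathcal O$. Lemma 3 gives $\mathbb E_vq_v\le2\eta$. There are $\Delta t_v$ distinct keys with first coordinate $v$. Hence $t=\mathbb E_vt_v+r$, where $rkD$ is the number of requests minus the number of keys. By Lemma 2, the expected fraction of cells that receive a request is at most $\mathbb E_v(1-e^{-t_v})+\eta$.

Call a request *private* if no other request lands on its cell. If a slot has $m\ge1$ private requests, at least $m-1$ of their cells stay unmatched. Let $WkD$ be the expected total of these numbers $m-1$. Put $x_v=t_v-\ln(1/\theta)$. By (1), the expected size of the matching divided by $kD$, minus $\theta t$, is at most
$$\Phi(\theta)+\eta-\Bigl[\theta\,\mathbb E_v(e^{-x_v}-1+x_v)+\theta r+W\Bigr].\tag{5}$$
The bracket is non-negative. We show that it is bounded away from zero when $e^{-3}\le\theta\le e^{-2}$. Put $\alpha=\theta^2e^{-2}$, so that $\theta\ge54\alpha$ in this range.

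*Competition within a slot.* Order the requests of each slot and consider consecutive pairs. There are at least $(t-1)kD$ pairs, and each request is in at most two. A slot with $m\ge1$ private requests has at most $m-1$ pairs in which both requests are private.

Discard the pairs containing a request whose key is shared with another request. There are at most $4rkD$ of these. Then discard the pairs containing a request at a vertex $v$ with $x_v>1$. There are at most $2kD\,\mathbb E_v[t_v\mathbf 1_{x_v>1}]$ of these.

Take a remaining pair, with keys $(v,b,\cdot)$ and $(v',b',\cdot)$. The probability that another request with label $b$ or $b'$ lands on the cell of either one is at most $q_v+q_{v'}$. Given $z(b)$ and $z(b')$, the other labels $b''$ act independently, and each hits one of the two cells with probability at most $q_{v,b''}+q_{v',b''}$. By Lemma 2, both requests are private with probability at least
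$$e^{-t_v-t_{v'}}-\tfrac32(q_v+q_{v'})\ge\alpha-\tfrac32(q_v+q_{v'}).$$
The vertices in remaining pairs have $t_v\le4$. The error terms therefore sum to at most $12kD\,\mathbb E_vq_v\le24\eta kD$, and
$$W\ge\alpha\,\mathbb E_v\bigl[t_v-1-2t_v\mathbf 1_{x_v>1}\bigr]-3\alpha r-24\eta.$$
Since $\theta\ge3\alpha$, the bracket in (5) is at least $\alpha\,\mathbb E_v\Lambda_v-24\eta$, where
$$\Lambda_v=54(e^{-x_v}-1+x_v)+t_v-1-2t_v\mathbf 1_{x_v>1}.$$

Recall that $2\le t_v-x_v\le3$. There are three cases.

- If $x_v<0$, then $\Lambda_v\ge27x_v^2+x_v+1\ge.99$.
- If $0\le x_v\le1$, then $\Lambda_v\ge t_v-1\ge1$.
- If $x_v>1$, then $\Lambda_v\ge54x_v/e-(x_v+4)\ge1$.

We conclude that $I(\theta)\le\Phi(\theta)+25\eta$ for all $\theta>\eta$, and that this bound improves by $.99\,\theta^2e^{-2}$ on $[e^{-3},e^{-2}]$. Using $I\le1$ on $[0,\eta]$ and (2),
$$\Sigma\le\tfrac12+52\eta-\frac{1.98\,(e^{-6}-e^{-9})}{3e^2}\le\tfrac12+52\eta-2\cdot10^{-4}.\qquad∎$$

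**Proof of Theorem 3.** Every large $M$ gives a graph $H$ as in Lemma 9. For each such $H$, a yes-instance gives an $H$-factor. In a no-instance, Lemmas 10 and 11 bound the weight of every partition by
$$ke_H\,\frac{.4998+56\eta}{1-\eta}<.4999\,ke_H.\qquad∎$$

## 6. Conclusion

Unless P = NP, the best ratio for $H$-Subpacking tends to $\frac12$ as the average degree of $H$ grows. For $H$-Partition a constant ratio is always possible, but for some $H$ it is strictly below $\frac12$. We made no attempt to optimize the constant in Theorem 3, and the best constant valid for all $H$ remains open. It is also open whether cliques admit the ratio $\frac12$ for partitions with arbitrary weights.

## References

[1] I. Abraham, M. Babaioff, S. Dughmi, T. Roughgarden, Combinatorial auctions with restricted complements, EC 2012.

[2] A. Amit, N. Linial, Random graph coverings I: general theory and graph connectivity, Combinatorica 22 (2002).

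[3] M. Babenko, A. Gusakov, New exact and approximation algorithms for the star packing problem in undirected graphs, STACS 2011.

[4] A. Bar-Noy, D. Peleg, G. Rabanca, I. Vigan, Improved approximation algorithms for weighted 2-path partitions, Discrete Appl. Math. 239 (2018) 15–37.

[5] B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, FOCS 2011.

[6] F. Brandão, A. Harrow, Product-state approximations to quantum ground states, STOC 2013.

[7] B. Brubach, N. Grammel, W. Ma, A. Srinivasan, Improved guarantees for offline stochastic matching via new ordered contention resolution schemes, NeurIPS 2021.

[8] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998).

[9] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, V. Syrgkanis, A unifying hierarchy of valuations with complements and substitutes, AAAI 2015.

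[10] U. Feige, L. Lovász, P. Tetali, Approximating min sum set cover, Algorithmica 40 (2004).

[11] T. Feo, M. Khellaf, A class of bounded approximation algorithms for graph partitioning, Networks 20 (1990).

[12] V. Guruswami, E. Lee, Inapproximability of H-transversal/packing, SIAM J. Discrete Math. 31 (2017).

[13] V. Kann, Maximum bounded H-matching is MAX SNP-complete, Inform. Process. Lett. 49 (1994).

[14] D. Kirkpatrick, P. Hell, On the complexity of general graph factor problems, SIAM J. Comput. 12 (1983).

[15] J. Kleinberg, É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002).

[16] C. Levinger, N. Hazon, S. Simola, A. Azaria, Coalition formation with bounded coalition size, AAMAS 2024.

[17] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA 2012.

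[18] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

[19] C. Wang, D. Yu, W. Yu, A (3/2+ε)-approximation for weighted 3-set packing, arXiv:2611.28541.

[20] J. Zhao, M. Xiao, An improved approximation algorithm for maximum weight 3-path packing, arXiv:2512.14457.

[21] Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection, arXiv:2612.07662.
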